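\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{optimisation}[theorem]{Optimisation}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\fX}{\mathfrak X}
\newcommand{\one}{\mathbf 1}
\newcommand{\ep}{\varepsilon}
\newcommand{\Ke}{\mathsf K_\varepsilon}
\newcommand{\Se}{\mathsf S_\varepsilon}
\newcommand{\KL}[2]{D_{KL}(#1\,\|\,#2)}
\newcommand{\dd}{\mathrm d}

\title{Minimal Kullback--Leibler Divergence for Degenerate\\
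L\'evy--It\^o Processes with Measurable Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ solve a L\'evy--It\^o equation with Lipschitz, possibly degenerate,
coefficients of linear growth. Jaimungal, Pesenti and S\'anchez-Betancourt
minimise relative entropy under expectation constraints on terminal and running
costs of $X$, and express the optimal drift and compensator through a
Feynman--Kac function $\omega$. They assume a Lagrange multiplier, $C^{1,2}$
regularity, a growth bound, Novikov's condition and moment conditions. We remove
these hypotheses. Suppose that the costs are Borel, that the running costs are
pathwise integrable, and that some absolutely continuous measure meets the
targets. Then all minimising sequences converge to one measure, which is the
minimiser whenever there is one, and this measure is generated by explicit
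feedback controls. The drift adjustment is still
$-\sigma^\top\nabla\omega/\omega$, once the gradient is read as an $L^2$ limit
of spatial gradients of kernel averages of truncations of $\omega$. The averages
are weighted by a measure equivalent to the optimal law of $X_t$, which may be
singular. A planar diffusion with smooth coefficients shows that the formula is
false in general for classical or distributional derivatives.
\end{abstract}

\noindent\emph{Keywords:} Relative entropy, L\'evy--It\^o processes, degenerate
diffusions, Doob transform, commutator estimate, Value-at-Risk.

\section{Introduction}

A modeller has L\'evy--It\^o dynamics for a process $X$ under a measure $\P$,
together with views on the expectations of some terminal and running costs. We
study the measure that accommodates these views at the smallest
Kullback--Leibler (KL) divergence from $\P$. Jaimungal, Pesenti and
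S\'anchez-Betancourt \cite[Theorems 2.6, 2.9 and 2.11]{JPS} show that it is an
exponential tilt, with drift and compensator adjustments
\begin{equation}\label{eq:JPS}
 \lambda=-\frac{\sigma^\top\nabla\omega}{\omega},\qquad
 h=-\frac{\Delta_z\omega}{\omega}.
\end{equation}
Here $\omega$ is a Feynman--Kac function and $\Delta_z$ is the increment over a
jump. Besides Lipschitz coefficients, they require a Lagrange multiplier in the
interior of the domain of the cumulant generating function. They also require
that $\log\omega$ be $C^{1,2}$, continuous up to the terminal time and of
quadratic growth, that the controls satisfy Novikov's condition, and that moment
bounds hold under the new measure. These are hypotheses on the unknown solution,
and continuity already fails for a Value-at-Risk constraint.

Our main result, Theorem \ref{thm:main}, keeps the Lipschitz and linear growth
conditions on the coefficients. Of the constraints it asks only that they be
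Borel, well defined along the paths, and feasible. We first find a candidate
measure, which is the limit of every minimising sequence (Proposition
\ref{prop:static}), and write its density process in terms of $\omega$
(Proposition \ref{prop:RN}). The central step is Theorem \ref{thm:key}. It
recovers the martingale integrands of a merely measurable function of $X$ by
averaging that function in space, at a fixed time, against the law of $X_t$ or a
reweighting of it. Neither ellipticity nor a density is needed, and the jumps
may have infinite variation. The first formula in \eqref{eq:JPS} then holds with
the resulting gradient, which agrees with the usual one at almost every point of
differentiability (Proposition \ref{prop:consistent}). The second holds as
written if some feasible measure is equivalent to $\P$. Otherwise it acquires an
explicit factor that forbids certain jumps.

Both changes to \eqref{eq:JPS} are needed. In particular, Proposition
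\ref{prop:counter} gives a smooth planar diffusion and one probability
constraint for which $\omega(t,\cdot)$ is, for almost every $t$, constant
outside a finite set on each integral curve of $\sigma$. The optimal drift
adjustment is nevertheless non-zero.

The static theory of entropy minimisation is due to Csisz\'ar \cite{Cs}, and
boundary targets and unattained infima are treated by Csisz\'ar and Mat\'u\v{s}
\cite{CM}. Proposition \ref{prop:static} is a version of their results and is
not new. Baradat and L\'eonard \cite{BL} study the Markov property of minimisers
under marginal constraints. Chaintron, Conforti and Reygner \cite{CCR} allow
infinitely many constraints, under continuity and qualification conditions.

The closest work on the dynamics is that of L\'eonard \cite{Le} and of Bourdais,
Oudjane and Russo \cite{BOR}. For very general Markov reference measures and
measurable costs, they show that a Feynman--Kac tilt has a feedback drift, given
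by an extended or generalised gradient. The paper \cite{BOR} assumes costs
bounded below, and also gives the new jump intensity of a jump diffusion. These
gradients are defined through the semimartingale $\omega(t,X_t)$ itself, and
\cite[Corollary 4.5]{BOR} identifies the gradient with a spatial derivative when
$\omega$ has a $C^{0,1}$ version. What we add, for Lipschitz equations, is a
purely spatial formula for this object that needs no regularity of $\omega$.

Zhang \cite{Zh} proves the classical gradient formula for degenerate diffusions
with measurable terminal data in dimension one, and Proposition
\ref{prop:counter} shows that it does not extend to dimension two. Fontbona and
Jourdain \cite{FJ} obtain related formulas for time-reversed diffusions whose
marginals have densities. Ayd{\i}n and Ba\c{s}ar \cite{AB} condition degenerate
diffusions through predictable representation, avoiding a score function. Our
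proof borrows the commutator and truncation ideas of DiPerna and Lions
\cite{DL}, which Le Bris and Lions \cite{LL} developed for degenerate diffusions
relative to Lebesgue measure. The weighted average is the population
Nadaraya--Watson regression function, used for continuity equations in
\cite[Section 8.1]{AGS}. Its least squares property is what lets us handle
singular laws.

Section \ref{sec:setup} states the problem. Sections \ref{sec:candidate} and
\ref{sec:RN} describe the candidate measure and its Radon--Nikodym (RN) density.
Section \ref{sec:key} proves the gradient formula and Section \ref{sec:solution}
the main theorem. Section \ref{sec:examples} treats bounded constraints,
boundary targets and the counterexample.

\section{Constrained Problem and its Solution}

\subsection{Model Setup}\label{sec:setup}

Let $(\Omega,\F,\P)$ be a complete probability space. It carries an
$m$-dimensional Brownian motion $W$ and an independent Poisson random measure
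$\mu$ on $[0,T]\times\R^l$ with compensator $\dd t\,\nu(\dd z)$, where $\nu$ is
a L\'evy measure. The setting of \cite{JPS} is the case in which $\nu$ is
carried by the coordinate axes. We write $\tilde\mu$ for the compensated
measure, $(\F_t)$ for the augmented filtration of $(W,\mu)$, and
$\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner
product of $L^2(\nu)$. The process $X$ starts at $x_0\in\R^n$ and solves
\[
 \dd X_t=\alpha(t,X_t)\,\dd t+\sigma(t,X_t)\,\dd W_t
 +\int\gamma(t,X_{t-},z)\,\tilde\mu(\dd t,\dd z).
\]
The columns of $\sigma$ are $\sigma_j$, and
$\Delta_zu(t,x):=u(t,x+\gamma(t,x,z))-u(t,x)$.

\begin{assumption}\label{ass}
The coefficients are Borel and, for some $C$ and all $t,x,y$,
\begin{gather*}
 |\alpha(t,x)|+|\sigma(t,x)|+\|\gamma(t,x,\cdot)\|_\nu\le C(1+|x|),\\
 |\alpha(t,x)-\alpha(t,y)|+|\sigma(t,x)-\sigma(t,y)|
 +\|\gamma(t,x,\cdot)-\gamma(t,y,\cdot)\|_\nu\le C|x-y|.
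\end{gather*}
The constraint functions $f:\R^n\to\R^{r_1}$ and $g:\R^n\to\R^{r_2}$ are Borel,
and $\int_0^T|g(X_s)|\,\dd s<\infty$ a.s.
\end{assumption}

Fix targets $c\in\R^{r_1}$ and $d\in\R^{r_2}$, let $r=r_1+r_2$, and put
\[
 \fX_t:=\Big(f(X_T)-c,\ \int_t^Tg(X_s)\,\dd s-d\Big),\qquad
 I_t:=\Big(0,\ \int_0^tg(X_s)\,\dd s\Big).
\]
An integral that does not converge absolutely is set to zero. Almost surely,
$\fX:=\fX_0=I_t+\fX_t$ for all $t$.

\begin{optimisation}
Call a probability measure $\Q\ll\P$ \emph{feasible} if $\E^\Q|\fX|<\infty$ and
$\E^\Q[\fX]=0$. The problem is
\begin{equation}\tag{$P$}\label{P}
 \inf\big\{\KL{\Q}{\P}:\ \Q\text{ feasible}\big\}.
\end{equation}
\end{optimisation}

We use two standard facts. First, $\E[\sup_t|X_t|^2]<\infty$, the laws
$\P_{t,x}$ of the solutions started at $(t,x)$ form a Borel kernel, and $X$ is
strong Markov with this kernel. See \cite[Chapter 6]{Ap}; the strong form of the
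Markov property follows from $L^2$-continuity of the solution in $(t,x)$.
Second, every $(\F_t)$-local martingale is a constant plus stochastic integrals
against $W$ and $\tilde\mu$ \cite[Theorem III.4.34]{JS}.

\subsection{Candidate Measure}\label{sec:candidate}

Let $\succeq$ be the lexicographic order on $\R^r$. Consider an $r\times r$
matrix $A$ and a vector $\eta=(\eta_1,\eta_2)\in\R^{r_1}\times\R^{r_2}$ such
that
\begin{equation}\label{eq:pair}
 A\fX\succeq0\ \text{ a.s.},\qquad
 M:=\E\big[e^{-\eta\cdot\fX}\one_{\{A\fX=0\}}\big]\in(0,\infty).
\end{equation}
Such a pair defines a probability measure $\Q^*$ by
\begin{equation}\label{eq:Qstar}
 \frac{\dd\Q^*}{\dd\P}=\frac1M\,e^{-\eta\cdot\fX}\,\one_{\{A\fX=0\}}.
\end{equation}
The next result is known \cite{Cs,CM}. We include a proof because we need it in
this form.

\begin{proposition}[Candidate]\label{prop:static}
Let Assumption \ref{ass} hold and suppose that a feasible measure exists. Then
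there is a pair $(A,\eta)$ satisfying \eqref{eq:pair} such that the value of
\eqref{P} is $-\log M$ and
\begin{equation}\label{eq:pyth}
 \KL{\Q}{\P}=-\log M+\KL{\Q}{\Q^*}\qquad\text{for every feasible }\Q.
\end{equation}
If some feasible measure is equivalent to $\P$, one can take $A=0$.
\end{proposition}

\begin{proof}
Start from $L_0=\R^r$. As long as there is a unit vector $a_i\in L_{i-1}$ with
$a_i\cdot\fX\ge0$ a.s.\ on $\{\fX\in L_{i-1}\}$, set
$L_i=L_{i-1}\cap a_i^\perp$. This stops at a subspace $L$ after at most $r$
steps. Let $A$ have rows $a_1,a_2,\dots$, followed by zero rows. Then
$L=\ker A$ and $A\fX\succeq0$ a.s. By induction, a feasible measure is carried
by each event $\{\fX\in L_i\}$, hence by $\Omega_0:=\{A\fX=0\}$. In particular
$\P(\Omega_0)>0$.

Let $\Omega_j=\Omega_0\cap\{|\fX|\le j\}$ and
$M_j(\xi)=\E[e^{-\xi\cdot\fX}\one_{\Omega_j}]$ for $j\ge1$ and $\xi\in L$. Every
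unit vector $a\in L$ satisfies $\P(\Omega_0,\,a\cdot\fX<0)>0$. By compactness of
the sphere there is $j_0$ such that $\P(\Omega_{j_0})\ge1/j_0$ and
$\P(\Omega_{j_0},\,a\cdot\fX<-1/j_0)\ge1/j_0$ for all such $a$. Thus
$M_j(\xi)\ge e^{|\xi|/j_0}/j_0$ for $j\ge j_0$. So $M_j$ has a minimiser $\xi_j$
on $L$, and $(\xi_j)$ is bounded because $M_j(\xi_j)\le M_j(0)\le1$.

By the first order condition, the measure with density
$e^{-\xi_j\cdot\fX}\one_{\Omega_j}/M_j(\xi_j)$ is feasible. Its divergence is
$-\log M_j(\xi_j)$. Along a subsequence $\xi_j\to\eta$, and Fatou's lemma gives
$0<M\le\liminf_jM_j(\xi_j)\le1$. Hence the value of \eqref{P} is at most
$-\log M$.

If $\Q$ is feasible, then $\Q\ll\Q^*$ and
$\log\frac{\dd\Q}{\dd\P}=\log\frac{\dd\Q}{\dd\Q^*}-\eta\cdot\fX-\log M$,
$\Q$-a.s. Taking expectations gives \eqref{eq:pyth}, and with it the opposite
bound on the value. Finally, if a feasible measure is equivalent to $\P$, then
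$\P(\Omega_0)=1$, and replacing $A$ by $0$ changes neither $M$ nor $\Q^*$.
\end{proof}

\subsection{Representation of the RN-density}\label{sec:RN}

Fix a pair satisfying \eqref{eq:pair}, and let
$Z_t=\E[\dd\Q^*/\dd\P\mid\F_t]$ be the c\`adl\`ag density process. Consider the
triples $(t,x,y)$ for which
\[
 \P_{t,x}(A\fX_t\succeq y)=1\quad\text{and}\quad
 0<\E_{t,x}\big[e^{-\eta\cdot\fX_t}\one_{\{A\fX_t=y\}}\big]<\infty.
\]
They form a Borel set, with at most one $y$ for each $(t,x)$. Let $\D$ be the
set of $(t,x)$ for which there is one, and call it $v(t,x)$. Injective Borel
images of Borel sets are Borel \cite[Corollary 15.2]{Ke}, so $\D$ and $v$ are
Borel. Define
\begin{equation}\label{eq:omega}
 \omega(t,x):=\E_{t,x}\big[e^{-\eta\cdot\fX_t}\one_{\{A\fX_t=v(t,x)\}}\big],
 \qquad(t,x)\in\D.
\end{equation}
Off $\D$ we set $\omega=0$ and give $v$ a cemetery value. If $A=0$, then on $\D$
we have $v=0$ and $\omega(t,x)=\E_{t,x}[e^{-\eta\cdot\fX_t}]$, which is the
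function used in \cite{JPS}.

\begin{proposition}[Density process]\label{prop:RN}
Under Assumption \ref{ass} and \eqref{eq:pair}, almost surely, for all $t$,
\begin{equation}\label{eq:Z}
 Z_t=M^{-1}e^{-\eta\cdot I_t}\,V_t,\qquad
 V_t:=\omega(t,X_t)\,\one_{\{v(t,X_t)=-AI_t\}}.
\end{equation}
Moreover, $X$ is Markov under $\Q^*$.
\end{proposition}

\begin{proof}
Let $\tau\le T$ be a stopping time. With $(t,x,y)=(\tau,X_\tau,-AI_\tau)$, the
strong Markov property gives, almost surely,
\[
 \P_{t,x}(A\fX_t\succeq y)=1,\qquad
 Me^{\eta\cdot I_\tau}Z_\tau
 =\E_{t,x}\big[e^{-\eta\cdot\fX_t}\one_{\{A\fX_t=y\}}\big].
\]
Since $Z_\tau<\infty$, we have $Z_\tau>0$ exactly when $(t,x)\in\D$ and
$v(t,x)=y$. This proves \eqref{eq:Z} at $\tau$. Both sides are optional, so they
are indistinguishable by the optional section theorem. On $\{Z_t>0\}$,
\[
 Z_T/Z_t=e^{-\eta\cdot\fX_t}\one_{\{A\fX_t=v(t,X_t)\}}\big/\omega(t,X_t)
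\]
is a function of $(X_s)_{s\ge t}$. Bayes' formula now gives the Markov property.
\end{proof}

\subsection{Gradient Relative to a Measure}\label{sec:key}

Let $\varphi$ be the probability density on $\R^n$ proportional to
$\exp(-\sqrt{1+|y|^2})$, and let $\varphi_\ep(y)=\ep^{-n}\varphi(y/\ep)$. Unlike
a Gaussian, it satisfies
\begin{equation}\label{eq:phi}
 \ep|\nabla\varphi_\ep|+\ep^2|\nabla^2\varphi_\ep|\le C\varphi_\ep.
\end{equation}
Let $\pi=\dd t\,\pi_t(\dd x)$, where the $\pi_t$ are finite non-zero measures on
$\R^n$. For bounded Borel $u$ put
\[
 \Ke u(t,y):=\frac{\int\varphi_\ep(y-x)\,u(t,x)\,\pi_t(\dd x)}
 {\int\varphi_\ep(y-x)\,\pi_t(\dd x)},\qquad
 \Se u(t,\cdot):=\varphi_\ep*\Ke u(t,\cdot).
\]
The function $\Se u(t,\cdot)$ is smooth, and depends only on $u(t,\cdot)$ and
$\pi_t$.

\begin{definition}[$\sigma$-gradient]\label{def:grad}
A \emph{truncation} is a $C^2$ function $\Phi:[0,\infty)\to\R$ that is constant
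outside a bounded set. For Borel functions $u:[0,T]\times\R^n\to[0,\infty)$ and
$\zeta:[0,T]\times\R^n\to\R^m$, we write $\nabla^\pi_\sigma u=\zeta$ if, for
every truncation $\Phi$,
\[
 \sigma^\top\nabla\,\Se[\Phi(u)]\longrightarrow\Phi'(u)\,\zeta
 \quad\text{in }L^2(\pi)\text{ as }\ep\downarrow0.
\]
\end{definition}

This determines $\zeta$ up to a $\pi$-null set. If $u$ is bounded, it implies
$\sigma^\top\nabla\Se u\to\zeta$ in $L^2(\pi)$.

For a process of the form
\begin{equation}\label{eq:ito}
 \dd N_t=a^N_t\,\dd t+b^N_t\cdot\dd W_t+\int k^N_t(z)\,\tilde\mu(\dd t,\dd z)
\end{equation}
we always denote the coefficients by $(a^N,b^N,k^N)$. Let $\cS$ be the space of
bounded such processes with
$\E\int_0^T(|a^N|+|b^N|^2+\|k^N\|_\nu^2)\,\dd t<\infty$. For $N\in\cS$ the jump
size $k^N$ is bounded a.e., so $\cS$ is an algebra by the product rule. We omit
left limits in identities that hold for almost every $t$.

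\begin{theorem}[Gradient formula]\label{thm:key}
Let the coefficients satisfy Assumption \ref{ass} and let $u$ be bounded and
Borel. Let $H,N\in\cS$ satisfy $\E[H_t^2]>0$ and $N_t=H_t\,u(t,X_t)$ a.s., for
each $t$. Take $\pi_t(B)=\E[H_t^2\one_B(X_t)]$. Then
\begin{equation}\label{eq:key}
 \lim_{\ep\downarrow0}\E\int_0^T\one_{\{H_t\ne0\}}
 \big|H_t\,(\sigma^\top\nabla\Se u)(t,X_t)-b^N_t+u(t,X_t)\,b^H_t\big|^2\dd t=0.
\end{equation}
If $H\equiv1$, then also
$\E\int_0^T\|\Delta_\cdot\Se u(t,X_t)-k^N_t\|_\nu^2\,\dd t\to0$.
\end{theorem}

\begin{proof}
Assume $|u|\le1$. Constants $C$ do not depend on $\ep$ or $t$. On a product
space, add to $\F_0$ a random vector $G$ with density $\varphi$, independent of
$(W,\mu)$. Put $Y_t=X_t+\ep G$ and $w_t=\Ke u(t,\cdot)$. Then $w_t=q_t/p_t$,
where
\[
 p_t(y)=\E[H_t^2\varphi_\ep(y-X_t)]>0,\qquad
 q_t(y)=\E[H_tN_t\varphi_\ep(y-X_t)].
\]
From \eqref{eq:phi} we obtain
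\begin{equation}\label{eq:w}
 |w_t|\le1,\qquad|\nabla w_t|\le C\ep^{-1},\qquad|\nabla^2w_t|\le C\ep^{-2}.
\end{equation}
As $H$, $N$ and $X$ are right-continuous, so are $w_t(y)$, $\nabla w_t(y)$ and
$\nabla^2w_t(y)$ as functions of $t$.

\medskip\noindent\emph{Step 1: the residual.} Define
\[
 \rho_t=\one_{\{H_t\ne0\}}\big(u(t,X_t)-w_t(Y_t)\big),\qquad R_t=H_t\rho_t,
 \qquad\delta_t=|R_t|+\ep|H_t\nabla w_t(Y_t)|.
\]
These are bounded uniformly in $\ep$. For Borel $\psi$ of at most quadratic
growth,
\begin{equation}\label{eq:orth}
 \E[R_tH_t\psi(Y_t)]=\int\psi\,(q_t-w_tp_t)\,\dd y=0.
\end{equation}
Therefore $w_t$ minimises $\E[(N_t-H_t\phi(Y_t))^2]$ over bounded Borel $\phi$.
For bounded continuous $\phi$ this expectation tends to
$\|u(t,\cdot)-\phi\|^2_{L^2(\pi_t)}$ as $\ep\downarrow0$. Such $\phi$ are dense
in $L^2(\pi_t)$, so $\E[R_t^2]\to0$. Next,
\[
 p_t(y)\nabla w_t(y)=\int\nabla\varphi_\ep(y-x)\,\big(u(t,x)-w_t(y)\big)\,
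 \pi_t(\dd x).
\]
By \eqref{eq:phi} and the Cauchy--Schwarz inequality,
$\ep^2\,\E|H_t\nabla w_t(Y_t)|^2=\ep^2\int|\nabla w_t|^2p_t\,\dd y
\le C\,\E[R_t^2]$. We conclude that
\begin{equation}\label{eq:small}
 \rho_t\to0\ \text{ and }\ \delta_t\to0\ \text{ in probability, for each }t.
\end{equation}

\noindent\emph{Step 2: an energy inequality.} Fix $\ep$. From now on
$\alpha,\sigma,\gamma$ are evaluated at $(t,X_t)$, while test functions are
evaluated at $Y_t$. For $\phi\in C_b^2(\R^n)$ write
$\Delta\phi=\phi(Y+\gamma)-\phi(Y)$ and
\[
 \cL\phi=\alpha\cdot\nabla\phi
 +\tfrac12\sum_j\sigma_j^\top\nabla^2\phi\,\sigma_j
 +\int(\Delta\phi-\gamma\cdot\nabla\phi)\,\dd\nu.
\]
By It\^o's formula, $R^\phi:=N-H\phi(Y)$ belongs to $\cS$ (for the enlarged
filtration), with coefficients
\begin{align*}
 a^\phi&=a^N-\phi\,a^H-H\cL\phi-b^H\cdot\sigma^\top\nabla\phi
 -\langle k^H,\Delta\phi\rangle_\nu,\\
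 b^\phi&=b^N-\phi\,b^H-H\sigma^\top\nabla\phi,\\
 k^\phi&=k^N-\phi\,k^H-(H+k^H)\Delta\phi.
\end{align*}
Let $a_t,b_t,k_t$ be these expressions at time $t$ with $\phi=w_t$. For $s<s'$
and $\phi=w_{s'}$, the minimising property of $w_s$ gives
\[
 \E[R_{s'}^2]-\E[R_s^2]\ \ge\ \E[(R^\phi_{s'})^2]-\E[(R^\phi_s)^2]
 =\E\int_s^{s'}\big(2R^\phi a^\phi+|b^\phi|^2+\|k^\phi\|_\nu^2\big)\dd t.
\]
Sum over a partition of $[0,T]$ and let the mesh tend to zero. Put
$\Gamma=|b^N|+|b^H|+\|k^N\|_\nu+\|k^H\|_\nu$. By \eqref{eq:w}, the integrand is
dominated by $C_\ep(1+|X|^2+|a^N|+|a^H|+\Gamma^2)$. The integrands of the
$\nu$-integrals inside it are dominated by
$C_\ep(|\gamma|^2+|k^N|^2+|k^H|^2)$. Right-continuity of $w$ and dominated
convergence yield
\begin{equation}\label{eq:energy}
 \mathcal E_\ep^2:=\E\int_0^T\big(|b_t|^2+\|k_t\|_\nu^2\big)\dd t
 \ \le\ \E[R_T^2]-2\int_0^T\E[R_ta_t]\,\dd t<\infty.
\end{equation}

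\noindent\emph{Step 3: the commutator.} Fix $t$ and drop it from the notation.
Put $\ell=1+|G|$ and $\Lambda=|H\sigma^\top\nabla w|+\|H\Delta w\|_\nu$. We
claim that
\begin{equation}\label{eq:comm}
 \big|\E[RH\,\cL w]\big|\le C\,\E[\delta\ell^2+\delta\ell\Lambda].
\end{equation}
Let $\bar\alpha,\bar\sigma,\bar\gamma$ be the spatial convolutions of the
coefficients with a standard mollifier supported in the ball of radius $\ep$.
By Fubini's theorem $\gamma(\cdot,z)$ is locally square integrable for
$\nu$-a.e.\ $z$, so $\bar\gamma(\cdot,z)$ is smooth. Define $\bar\cL w(y)$ as
$\cL w$, but with the coefficients
$\bar\alpha(y),\bar\sigma(y),\bar\gamma(y,z)$. It is a function of $y$ alone,
of quadratic growth. By \eqref{eq:orth} we may replace $\cL w$ in
\eqref{eq:comm} by $\cL w-\bar\cL w$.

Condition on $(W,\mu)$. Then $x=X$, $H$ and $N$ are constants, $y=Y$ has density
$\varphi_\ep(y-x)$, and $R=N-Hw(y)$. Let $\hat\alpha=\alpha(x)-\bar\alpha(y)$,
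and define $\hat\sigma$ and $\hat\gamma$ likewise. The Lipschitz condition and
Minkowski's inequality give
\begin{equation}\label{eq:hat}
 |\hat\alpha|+|\hat\sigma|+\|\hat\gamma\|_\nu\le C\ep\ell,\qquad
 |\nabla_y\hat\sigma|+\|\nabla_y\hat\gamma\|_\nu\le C.
\end{equation}
Set $F_j(y)=\sigma_j(x)\cdot\nabla w(y)$ and $F_z(y)=w(y+\gamma(x,z))-w(y)$. The
diffusion and jump terms of $\cL w-\bar\cL w$ are
\begin{gather*}
 \tfrac12\sigma_j^\top\nabla^2w\,\sigma_j
 -\tfrac12\bar\sigma_j^\top\nabla^2w\,\bar\sigma_j
 =\hat\sigma_j\cdot\nabla F_j
 -\tfrac12\hat\sigma_j^\top\nabla^2w\,\hat\sigma_j,\\
 w(y+\gamma)-w(y+\gamma-\hat\gamma)-\hat\gamma\cdot\nabla w(y)
 =\hat\gamma\cdot\nabla F_z+O(\ep^{-2}|\hat\gamma|^2),
\end{gather*}
and the drift term is $\hat\alpha\cdot\nabla w$. So \eqref{eq:w} and
\eqref{eq:hat} imply
\begin{equation}\label{eq:diff}
 \Big|\cL w-\bar\cL w-\sum_j\hat\sigma_j\cdot\nabla F_j
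 -\int\hat\gamma(z)\cdot\nabla F_z\,\nu(\dd z)\Big|\le C\ell^2.
\end{equation}
Let $(\theta,F)$ be $(\hat\sigma_j,F_j)$ or $(\hat\gamma(z),F_z)$. We integrate
by parts in $y$, using \eqref{eq:phi} and $\nabla_yR=-H\nabla w$:
\[
 \Big|\int\varphi_\ep\,RH\,\theta\cdot\nabla F\,\dd y\Big|
 =\Big|\int HF\,\operatorname{div}(\varphi_\ep R\,\theta)\,\dd y\Big|
 \le C\int\varphi_\ep\,\delta\,\big(\ep^{-1}|\theta|+|\nabla\theta|\big)\,
 |HF|\,\dd y.
\]
There is no boundary term, because $R$, $F$ and their gradients are bounded,
and $\varphi_\ep(|\theta|+|\nabla\theta|)$ is integrable (for $\nu$-a.e.\ $z$)
by \eqref{eq:hat}. Sum over $j$ and integrate over $z$. Fubini's theorem applies
since $|\nabla F_z|\le C\ep^{-2}|\gamma(x,z)|$. By the Cauchy--Schwarz
inequality in $z$ and \eqref{eq:hat}, the total is at most
$C\int\varphi_\ep\,\delta\ell\Lambda\,\dd y$. Together with \eqref{eq:diff},
this proves \eqref{eq:comm}.

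\medskip\noindent\emph{Step 4: conclusion.} Since $R=H\rho$, the last two terms
of $a$ contribute at most $|\rho|\Gamma\Lambda$ to $|Ra|$. Hence, for almost
every $t$,
\[
 \big|\E[Ra]\big|\le C\,\E\big[\delta(\ell^2+|a^N|+|a^H|)\big]
 +C\,\E\big[(\delta\ell+|\rho|\Gamma)\Lambda\big].
\]
By \eqref{eq:small} and dominated convergence,
$\delta(\ell^2+|a^N|+|a^H|)\to0$ in $L^1(\dd t\,\dd\P)$ and
$\delta\ell+|\rho|\Gamma\to0$ in $L^2(\dd t\,\dd\P)$. The formulas for $b$ and
$k$, with $|\Delta w|\le2$, give $\Lambda\le|b|+\|k\|_\nu+3\Gamma$. Thus
\eqref{eq:energy} becomes $\mathcal E_\ep^2\le o(1)(1+\mathcal E_\ep)$, and so
$\mathcal E_\ep\to0$.

On $\{H\ne0\}$ we have
\[
 H\sigma^\top\nabla w(Y)-b^N+u(t,X)\,b^H=\rho\,b^H-b,
\]
and the right side tends to zero in $L^2(\dd t\,\dd\P)$. Averaging over $G$
turns $\nabla w(Y)$ into $\nabla\Se u(t,X)$, so Jensen's inequality gives
\eqref{eq:key}. If $H\equiv1$, then $\Delta w-k^N=-k$, and the same averaging
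proves the last claim.
\end{proof}

\subsection{Solution to Optimisation Problem \eqref{P}}\label{sec:solution}

Let $V$ be as in \eqref{eq:Z} and let $\Psi(s)=s/(1+s)$. We use the weight
$\pi_t(B)=\E[H_t^2\one_B(X_t)]$, where
\begin{equation}\label{eq:H}
 H_t=\begin{cases}
 1,&\text{if }A=0\text{ and }\E\int_0^T|g(X_s)|\,\dd s<\infty,\\[2pt]
 e^{-\int_0^t|g(X_s)|\,\dd s}\,\Psi(V_t),&\text{otherwise.}
 \end{cases}
\end{equation}
In the first case $\pi_t$ is simply the $\P$-law of $X_t$. In both cases
$\{H_t\ne0\}=\{Z_t>0\}$ a.s., so $\pi_t$ is equivalent to the $\Q^*$-law of
$X_t$.

\begin{theorem}[Solution to \eqref{P}]\label{thm:main}
Let Assumption \ref{ass} hold and suppose that a feasible measure exists. Take
$(A,\eta)$ and $\Q^*$ from Proposition \ref{prop:static}, $\omega$ from
\eqref{eq:omega}, and $\pi$ from \eqref{eq:H}.
\begin{enumerate}
\item[(i)] Every minimising sequence converges to $\Q^*$ in total variation.
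Problem \eqref{P} has a solution if and only if $\Q^*$ is feasible, and then
$\Q^*$ is the only solution.
\item[(ii)] The gradient $\nabla^\pi_\sigma\omega$ exists. Define, on $\D$,
\begin{align}
 \lambda(t,x)&=-\frac{\nabla^\pi_\sigma\omega(t,x)}{\omega(t,x)},
 \label{eq:lambda}\\
 h(t,x,z)&=1-\frac{\omega(t,x+\gamma(t,x,z))}{\omega(t,x)}\,
 \one_{\{v(t,x+\gamma(t,x,z))=v(t,x)\}},\label{eq:h}
\end{align}
and set both to zero off $\D$. These controls generate $\Q^*$, in the sense that
\begin{equation}\label{eq:DD}
 Z_t=1-\int_0^tZ_{s-}\lambda(s,X_{s-})\cdot\dd W_s
 -\int_0^t\!\!\int Z_{s-}h(s,X_{s-},z)\,\tilde\mu(\dd s,\dd z).
\end{equation}
If $A=0$, then $h=-\Delta_z\omega/\omega$ on $\D$.
\item[(iii)] Under $\Q^*$, the process $X$ is Markov,
$W+\int_0^\cdot\lambda(s,X_s)\,\dd s$ is a Brownian motion, and $\mu$ has
compensator $(1-h(t,X_{t-},z))\,\nu(\dd z)\,\dd t$.
\end{enumerate}
Parts (ii) and (iii) hold for every pair $(A,\eta)$ that satisfies
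\eqref{eq:pair}.
\end{theorem}

\begin{proof}
Part (i) follows from Proposition \ref{prop:static} and Pinsker's inequality.

For (ii), martingale representation puts $Z$ in the form \eqref{eq:ito} with
$a^Z=0$. A non-negative martingale is absorbed at zero, so $b^Z$ and $k^Z$
vanish a.e.\ on $\{Z_-=0\}$. It remains to identify them on $\{Z_->0\}$.

\emph{Jumps.} Write \eqref{eq:Z} as $Z_t=F(t,X_t,I_t)$ with $F$ Borel. At each
atom $(t,z)$ of $\mu$,
\[
 Z_{t-}+k^Z_t(z)=F\big(t,X_{t-}+\gamma(t,X_{t-},z),I_t\big).
\]
Both sides are predictable, so the identity also holds
$\P\otimes\dd t\otimes\nu$-a.e. For almost every $t$ we have
$Z_{t-}=F(t,X_{t-},I_t)$. Dividing gives $k^Z=-Z_-h$ on $\{Z_->0\}$. If $A=0$,
the indicator in \eqref{eq:h} vanishes only where the numerator does.

\emph{Integrability.} The process $V=Me^{\eta\cdot I}Z$ has the form
\eqref{eq:ito}, with $a^V=V\,\eta_2\cdot g(X)$ and $b^V=Me^{\eta\cdot I}b^Z$.
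Write $H=\kappa\,\Theta(V)$, where $(\kappa,\Theta)=(1,1)$ in the first case of
\eqref{eq:H} and $(\kappa_t,\Theta)=(e^{-\int_0^t|g(X_s)|\dd s},\Psi)$ in the
second. In both cases
\begin{equation}\label{eq:kappa}
 \E\int_0^T\big(|\dot\kappa_t|+\kappa_t|g(X_t)|\big)\,\dd t<\infty.
\end{equation}
Let $\Phi\in C^2([0,\infty))$ be bounded, non-decreasing and concave. We claim
that $N=\kappa\Phi(V)$ lies in $\cS$. It is bounded, hence a special
semimartingale. It\^o's formula puts it in the form \eqref{eq:ito} with
$b^N=\kappa\Phi'(V)b^V$ and
\begin{gather*}
 a^N=\dot\kappa\,\Phi(V)+\kappa\,V\Phi'(V)\,\eta_2\cdot g(X)-\kappa\varrho,\\
 \varrho=-\tfrac12\Phi''(V)|b^V|^2
 -\int\big(\Phi(V+k^V)-\Phi(V)-\Phi'(V)k^V\big)\dd\nu\ \ge0.
\end{gather*}
Since $0\le s\Phi'(s)\le\Phi(s)-\Phi(0)$, the first two terms of $a^N$ are
integrable by \eqref{eq:kappa}. Take expectations along a localising sequence.
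As $N$ is bounded, monotone convergence gives
$\E\int_0^T\kappa\varrho\,\dd t<\infty$, so $a^N$ is integrable. The same
localisation applied to $N^2$ gives
\[
 \E\int_0^T\big(|b^N|^2+\|k^N\|_\nu^2\big)\dd t
 \le\|N\|_\infty^2+2\|N\|_\infty\,\E\int_0^T|a^N|\,\dd t<\infty,
\]
which proves the claim.

The claim extends to the linear span of such functions $\Phi$. This span
contains $1$ and $\Psi$. It contains every truncation $\Phi$, because
$\Phi+C\Psi$ is non-decreasing and concave for large $C$. It then contains
$\Theta\Phi$, because $\Theta\Phi-\Phi(\infty)\Theta$ is a truncation. Hence $H$
and $H\Phi(V)$ belong to $\cS$ for every truncation $\Phi$.

\emph{Drift.} On $\{H\ne0\}$ we have $V_t=\omega(t,X_t)$. So Theorem
\ref{thm:key} applies with $u=\Phi(\omega)$ and $N=H\Phi(V)$. As
$b^N-\Phi(V)b^H=H\Phi'(V)b^V$, it gives
\[
 \E\int_0^TH_t^2\,\big|\big(\sigma^\top\nabla\Se[\Phi(\omega)]\big)(t,X_t)
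 -\Phi'(\omega(t,X_t))\,b^V_t\big|^2\dd t\longrightarrow0.
\]
Thus $\sigma^\top\nabla\Se[\Phi(\omega)]$ is Cauchy in $L^2(\pi)$. Its limit
$\zeta_\Phi$ satisfies $\zeta_\Phi(t,X_t)=\Phi'(\omega(t,X_t))b^V_t$ a.e.\ on
$\{Z>0\}$. Choose truncations $\Phi_j$ equal to the identity on $[0,j]$, and set
$\zeta=\zeta_{\Phi_j}$ on $\{j-1\le\omega<j\}$. Then $b^V_t=\zeta(t,X_t)$ a.e.\
on $\{Z>0\}$. Consequently $\zeta_\Phi=\Phi'(\omega)\zeta$, $\pi$-a.e., for
every $\Phi$, which says that $\nabla^\pi_\sigma\omega=\zeta$. On $\{Z>0\}$ we
obtain $b^Z/Z=b^V/V=-\lambda(t,X_t)$. This proves \eqref{eq:DD}.

Part (iii) follows from Proposition \ref{prop:RN}, \eqref{eq:DD} and Girsanov's
theorem for absolutely continuous measures
\cite[Theorems III.3.11 and III.3.17]{JS}.
\end{proof}

The next result links \eqref{eq:lambda} to the usual derivatives.

\begin{proposition}[Consistency]\label{prop:consistent}
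In the setting of Theorem \ref{thm:main}(ii), the following hold.
\begin{enumerate}
\item[(i)] Outside a $\pi$-null set,
$\nabla^\pi_\sigma\omega=\sigma^\top\nabla\omega$ at every $(t,x)$ such that
$\omega(t,\cdot)$ is differentiable at $x$.
\item[(ii)] Suppose that $\pi$ dominates a positive multiple of Lebesgue measure
on an open set $O\subset(0,T)\times\R^n$. Then
$\sigma^\top\nabla\Phi(\omega)=\Phi'(\omega)\nabla^\pi_\sigma\omega$ in the
sense of distributions on $O$, for every truncation $\Phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\chi_i(x)=\arctan x_i$. Theorem \ref{thm:key} with $N=H\chi_i(X)$ shows
that $\sigma^\top\nabla\Se\chi_i\to\sigma^\top\nabla\chi_i$ in $L^2(\pi)$. Fix a
sequence $\ep\downarrow0$ along which these limits, and those for all
$\Phi_j(\omega)$, hold $\pi$-a.e. At time $t$ the operator $\Se$ has the Markov
kernel
\[
 s_\ep(x,\dd x')=\int\frac{\varphi_\ep(x-y)\varphi_\ep(y-x')}{p_t(y)}\,\dd y\;
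 \pi_t(\dd x'),
\]
and $|\nabla\Se u|\le C\ep^{-1}\Se|u|$ by \eqref{eq:phi}. Put
$B_\ep(t,x)=\ep^{-2}\int|x'-x|^2s_\ep(x,\dd x')$. The inequality
$|x'-x|^2\le2|x-y|^2+2|y-x'|^2$ gives $\int B_\ep\,\dd\pi\le C$. By Fatou's
lemma, $\liminf B_\ep<\infty$ along our sequence, $\pi$-a.e.

Take a point of differentiability $(t,x)$ outside these null sets, and take
$j>\omega(t,x)$. Then $\Phi_j(\omega(t,\cdot))$ is an affine function of
$(\chi_i)$ plus a bounded remainder $e$ with $e(x)=0$ and $\nabla e(x)=0$. For
each $\theta>0$ there is $C_\theta$ such that
$|e(x')|\le\theta|x'-x|+C_\theta|x'-x|^2$ for all $x'$. Hence
\[
 |\nabla\Se e(x)|\le C\theta B_\ep^{1/2}+CC_\theta\,\ep B_\ep.
\]
As $\theta$ is arbitrary, $\nabla\Se e(x)\to0$ along a subsequence on which
$B_\ep(t,x)$ is bounded. Since $\Se$ is linear and fixes constants, (i) follows.

(ii) Let $u=\Phi(\omega)$. Averaging $R$ over $G$ in Step 1 of the proof of
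Theorem \ref{thm:key} shows that $\Se u\to u$ in $L^2(\pi)$. So $\Se u$ and
$\sigma^\top\nabla\Se u$ both converge in $L^2(O)$. For $\psi\in C_c^\infty(O)$,
pass to the limit in
$\int\psi\,\sigma_j\cdot\nabla\Se u
=-\int\Se u\,\operatorname{div}(\psi\sigma_j)$.
\end{proof}

Under the hypotheses of \cite{JPS}, their multiplier $\eta$ and $A=0$ satisfy
\eqref{eq:pair}, and $\omega(t,\cdot)$ is differentiable for $t<T$. Theorem
\ref{thm:main} and Proposition \ref{prop:consistent}(i) then return the formulas
\eqref{eq:JPS}.

\section{Examples}\label{sec:examples}

We first treat bounded constraints. We then show that neither the indicator in
\eqref{eq:h} nor the generalised derivative in \eqref{eq:lambda} can be
dispensed with.

\subsection{VaR and Barrier Constraints}

Value-at-Risk constraints, and constraints on the time spent below a barrier,
have indicator functions for $f$ and $g$. For such constraints no truncation is
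needed, and both controls come from a single smoothing of the value function.
We also recover the auxiliary problem $(P')$ of \cite{JPS}. That problem
restricts \eqref{P} to measures of finite divergence that are generated by
$\P$-square integrable controls and satisfy $\E^\Q[\sup_t|X_t|^2]<\infty$.

\begin{corollary}[Bounded constraints]\label{cor:bounded}
Let Assumption \ref{ass} hold with $f$ and $g$ bounded, and suppose that some
feasible measure is equivalent to $\P$. Take $A=0$, so that $\pi_t$ is the
$\P$-law of $X_t$, and let $J=-\log\omega$. Then $\Q^*$ is the unique solution
of both \eqref{P} and $(P')$, and
\[
 \sigma^\top\nabla\Se J\to\lambda\ \text{ in }L^2(\pi),\qquad
 1-e^{-\Delta_z\Se J}\to h\ \text{ in }L^2(\pi\otimes\nu).
\]
\end{corollary}

\begin{proof}
As $\fX$ is bounded, feasibility passes to total variation limits, so $\Q^*$
solves \eqref{P}. Both $\omega$ and $Z$ are bounded above and away from zero.
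By \eqref{eq:DD}, $\lambda$ and $h$ are square integrable under $\P$. The
bounded density gives the other requirements of $(P')$.

Take a truncation $\Phi$ that equals $-\log$ on an interval containing the range
of $\omega$. The first limit is then Theorem \ref{thm:main}(ii). The process
$N=\Phi(V)=J(\cdot,X)$ has $k^N=-\log(1-h)$. So the second limit follows from
the last claim of Theorem \ref{thm:key}, since $s\mapsto e^{-s}$ is Lipschitz on
bounded sets.
\end{proof}

\subsection{Pinned Measures and Forbidden Jumps}

The constraint $\Q(X_T\in B)=1$, with $0<\P(X_T\in B)<1$, has no Lagrange
multiplier, and is reached in \cite{JPS} only as a limit. Theorem
\ref{thm:main} covers it directly, with $A=-1$ and $\eta=0$. Wherever
$\P_{t,x}(X_T\in B)>0$, this probability equals $\omega(t,x)$, and $v(t,x)=0$.

With running costs, a boundary target can forbid a jump between two states that
are both visited. Let $T=3$. Let $Y$ start at $0$ and jump to the absorbing
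state $1$ at rate $\one_{[0,1]\cup[2,3]}(t)$. This is a model of our type for
$X_t=(t,Y_t)$, with $\nu$ a unit mass and jump size
$\one_{[0,1]\cup[2,3]}(t)(1-y)$. Impose
\[
 \E^\Q[Y_3]=\tfrac12=\E^\Q\Big[\int_1^2Y_s\,\dd s\Big].
\]
Since $Y_3\ge Y_2=\int_1^2Y_s\,\dd s$, a measure $\Q\ll\P$ is feasible exactly
when $\Q(Y_2=1)=\frac12$ and there is no jump in $(2,3]$. For $t\in(2,3)$ both
states therefore have probability $\frac12$, yet $h=1$ at the state $0$. No
formula $h=-\Delta_z\omega/\omega$ with $\omega$ positive on the visited states
can produce this.

\subsection{A Smooth Diffusion for which the Classical Formula Fails}

In this example the second coordinate records the whole path of the first, on an
event of positive probability.

\begin{proposition}[Failure of the usual derivatives]\label{prop:counter}
There are $\beta\in C_b^\infty([0,1]\times\R)$, a compact set $B\subset\R$ and
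$c\in(0,1)$ with the following properties. Let $T=1$, let
\[
 \dd X^{(1)}_t=\dd W_t,\qquad\dd X^{(2)}_t=\beta(t,X^{(1)}_t)\,\dd t,
 \qquad X_0=0,
\]
and impose $\Q(X^{(2)}_1\in B)=c$. Then Corollary \ref{cor:bounded} applies, and
$\lambda\ne0$ on a set of positive $\pi$-measure. However, for almost every $t$
and every $x_2$, we have $\omega(t,x_1,x_2)=e^{\eta c}$ for all but finitely
many $x_1$.
\end{proposition}

For such $t$, the derivative $\sigma^\top\nabla\omega=\partial_{x_1}\omega$ is
zero wherever it exists. It is also zero as a distribution, both on the plane
and on each integral curve of $\sigma$.

\begin{proof}
Let $(t_k,q_k)_{k\ge1}$ be dense in $(0,1)\times\R$. For $0<\delta_k\le2^{-k}$
put
\[
 \mathcal I_k=(t_k-\delta_k,t_k+\delta_k),\qquad
 U_k=\mathcal I_k\times(q_k-\delta_k,q_k+\delta_k),\qquad U=\bigcup_kU_k.
\]
Choose $\delta_k$ so small that $\mathcal I_k\subset(0,1)$ and that the graph of
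$W$ meets $U_k$ with probability at most $2^{-k-1}$. This is possible because
$\P(W_{t_k}=q_k)=0$. Let $\chi_k\ge0$ be smooth, with integral one, and positive
exactly on $\mathcal I_k$. Let $s_k$ be smooth and non-decreasing from $0$ to
$1$, with $s_k'>0$ exactly on $(q_k-\delta_k,q_k+\delta_k)$. Set
\[
 \beta(t,x)=\sum_k\theta_k\,\chi_k(t)\,s_k(x),
\]
where $0<\theta_{k+1}\le\theta_k/4$ and the $\theta_k$ decay fast enough that
$\beta\in C_b^\infty$. Then $\partial_x\beta\ge0$, with strict inequality
exactly on $U$.

If the graph of a continuous path $w$ avoids $U$, then
\[
 \int_0^1\beta(s,w_s)\,\dd s=\sum_k\theta_ke_k(w),\qquad
 e_k(w):=\one_{\{w_{t_k}>q_k\}}.
\]
Such paths have Wiener measure at least $\frac12$. Take a compact set
$\mathcal K$ of them with positive measure, and let $B$ be its image under this
integral. Then $B$ is compact. It is Lebesgue null, being covered by $2^K$
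intervals of length $O(4^{-K})$ for every $K$. Put
$\psi(t,x)=\P_{t,x}(X_1^{(2)}\in B)$.

\emph{Paths that meet $U$ do not contribute to $\psi$.} Under $\P_{t,x}$, with
$t<1$, write $X^{(1)}_s$ as $x_1+(s-t)G$ plus a Brownian bridge, where $G$ is
Gaussian and independent of the bridge. Given the bridge, $X_1^{(2)}$ is a $C^1$
function of $G$ with derivative
$\int_t^1(s-t)\,\partial_x\beta(s,X_s^{(1)})\,\dd s$. This is positive whenever
the graph of $X^{(1)}$ meets the open set $U$. On the set where its derivative
is positive, a $C^1$ function pulls null sets back to null sets. So the graph
meets $U$ and $X_1^{(2)}\in B$ with probability zero.

In particular $0<\psi(0,0)<1$. Fix $c\in(0,1)$ with $c\ne\psi(0,0)$. Reweighting
the event $\{X_1^{(2)}\in B\}$ gives a feasible measure equivalent to $\P$, so
Corollary \ref{cor:bounded} applies. As $\P$ is not feasible, \eqref{eq:DD}
shows that $\lambda$ does not vanish $\pi$-a.e. Moreover,
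\[
 \omega=e^{\eta c}\big(1+(e^{-\eta}-1)\psi\big).
\]

\emph{The set $\{\psi>0\}$.} Since $\sum_k|\mathcal I_k|<\infty$, for almost
every $t\in(0,1)$ there is $K$ such that $t\notin\mathcal I_k$ for all $k>K$.
Fix such a $t$, and fix $x_2$. If $\psi(t,x_1,x_2)>0$, there are
$w\in\mathcal K$ and a continuous path $w'$ on $[t,1]$, with $w'_t=x_1$ and
graph avoiding $U$, such that
\[
 x_2=\int_0^1\beta(s,w_s)\,\dd s-\int_t^1\beta(s,w'_s)\,\dd s
 =\sum_k\theta_k\xi_k.
\]
For $k\le K$, the coefficient $\xi_k$ is $e_k(w)$ or $e_k(w)-\int_t^1\chi_k$, so
it takes one of at most four values that depend only on $t$. For $k>K$,
\[
 \xi_k=e_k(w)\ \text{ if }t_k<t,\qquad
 \xi_k=e_k(w)-e_k(w')\ \text{ if }t_k>t.
\]
Because $2\sum_{j>k}\theta_j<\theta_k$, a sum $\sum_{k>K}\theta_k\xi_k$ with
digits in $\{-1,0,1\}$ determines its digits. Hence $x_2$ allows at most $4^K$
sequences $(\xi_k)_{k>K}$.

Each of these sequences determines $x_1$. Indeed, suppose that $(w,w')$ and
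$(\tilde w,\tilde w')$ produce the same one. If $w_t\ne\tilde w_t$, pick $q$
strictly between them, and pick $k>K$ with $t_k<t$ and $(t_k,q_k)$ close to
$(t,q)$. Then $e_k(w)\ne e_k(\tilde w)$, a contradiction. So $w_t=\tilde w_t$.
If $w'_t\ne\tilde w'_t$, pick $q\ne w_t$ strictly between them, and pick $k>K$
with $t_k>t$ and $(t_k,q_k)$ close to $(t,q)$. Then $e_k(w)=e_k(\tilde w)$ but
$e_k(w')\ne e_k(\tilde w')$, again a contradiction. Thus $\psi(t,x_1,x_2)>0$ for
at most $4^K$ values of $x_1$.
\end{proof}

\end{document}
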